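# Predicting Preference Flips with Unknown Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Shopper Model of Ieong, Mishra and Sheffet explains context-dependent preferences by a random walk whose features are Markov chains over products. Its learning theory requires these chains, called topologies, to be designed by hand. We determine how many clicks are needed when they are unknown. Fix a page size $r\ge3$, a restart probability and an accuracy, and let $N$ be the number of products. For any number of features and any distribution over pages, the click probabilities can be learned in polynomial time from $\tilde O(N^{(r+1)/2})$ clicks. More generally, $\tilde O(N^2(N/\ell)^{(r-3)/2})$ clicks suffice in time $N^{O(\ell)}$, for $r\le\ell\le N$. The learner outputs a predictor and does not recover the topologies. For models with $2^{r-1}$ features, $\Omega(N^2)$ clicks are necessary regardless of time. For the same models, the noisy XOR hypothesis implies that our exponent is optimal along the whole tradeoff, even for predicting flips slightly better than chance.

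## 1. Introduction

A commerce search engine shows a handful of products at a time, and which of two products draws more clicks can depend on the rest of the page. Ieong, Mishra and Sheffet (2012) found such *preference flips* in about a quarter of the queries they examined. To explain them, they introduced the Random Shopper Model (RSM). Each feature, such as price, is a weighted directed graph on the products, called a *topology*. A shopper walks among the displayed products according to a mixture of the topologies, and clicks follow the stationary distribution of her walk.

That work learns the mixture weights and takes the topologies as given. Its authors point out that designing topologies takes domain knowledge, and they leave open both this task and the narrower one of encoding a numeric attribute as a Markov chain. They also stress that a ranker must handle pages it has never seen. We ask whether clicks alone are enough to do so.

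There are two obstacles. First, $N$ products make about $N^r$ pages of size $r$, so a log may never show the same page twice. Second, a click reveals where a walk ended and none of its transitions. Its probability is a ratio of determinants that couples the unknown rows of all the displayed products.

We show that the second obstacle can be removed: the stationary distribution can be learned by repeatedly fitting a *single step* of the walk. A single step has enough structure to overcome the first obstacle. Table 1 gives the outcome for five-product pages, the size used in the original experiments.

| Known to the learner | Time | Clicks that suffice | Clicks needed |
|---|---|---|---|
| The order of the products in each feature, with rows monotone and of bounded ratio | polynomial | $\tilde O(N)$ | |
| Nothing about the features | unlimited | $\tilde O(N^2)$ | $\Omega(N^2)$ |
| Nothing about the features | polynomial | $\tilde O(N^3)$ | $N^{3-o(1)}$, under Hypothesis 5.1 |

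*Table 1.* Bounds for $r=5$, with fixed restart probability and accuracy. The lower bounds use 16 features.

**Contributions** Our main result is a tradeoff between time and clicks for RSM with unknown topologies (Section 3). It holds for every distribution over pages and does not depend on the number of features. In polynomial time, the number of clicks is about $\sqrt N$ times the square root of the number of pages. The algorithm solves a short sequence of concave programs and tolerates clicks that follow the model only approximately (Section 4). It also learns monotone encodings of known attributes from near-linearly many clicks.

In Section 5 we prove matching lower bounds. They apply to the weaker goal of predicting flips with accuracy above 50%. Under the noisy XOR hypothesis, efficient learning needs polynomially more data than unrestricted learning as soon as a page holds four products. For three products there is no such gap.

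## 2. The Random Shopper Model

A *context* is a tuple $C=(x_1,\dots,x_r)$ of distinct products from $[N]$. We say that $x_i$ occupies *slot* $i$. The page size $r\ge3$ is fixed throughout. The notations $O(\cdot)$ and $\lesssim$ hide constants that depend only on $r$, and $\tilde O$ also hides powers of $\log N$.

An RSM has $k$ topologies $T^1,\dots,T^k$, which are $N\times N$ matrices with positive entries, and a distribution $w$ over them. In context $C$, each topology is restricted to $C$ and renormalized. The shopper therefore moves from slot $i$ to slot $j$ with probability

$$R_C(i,j)=\sum_{f=1}^k w(f)\,\frac{T^f(x_i,x_j)}{\sum_{l=1}^r T^f(x_i,x_l)}. \tag{1}$$

We call any assignment $R$ of a stochastic $r\times r$ matrix $R_C$ to each context a *rule*. With a known probability $\lambda\in(0,1)$, the shopper restarts at a uniform slot. Her transition matrix is then

$$P^R_C=(1-\lambda)R_C+\tfrac{\lambda}{r}J,$$

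where $J$ is the all-ones matrix. We write $R^*$ for the true rule and $p^*_C$ for the stationary distribution of $P^{R^*}_C$. Distributions are row vectors.

Our main upper bound uses only the following property of Eq. (1).

**Definition 2.1** (Comparison-based rule). *A rule is* comparison-based *if for each product $u$ and slot $i$ there is a random pair $(\succ,\varphi)$ with the following property. Here $\succ$ is a ranking of $[N]$, and $\varphi$ maps orderings of the $r$ slots to distributions over slots. Whenever $x_i=u$, row $i$ of $R_C$ is the expectation of $\varphi$ applied to the ordering that $\succ$ induces on $C$.*

Every RSM is comparison-based. Draw a feature $f\sim w$ and give each product $x$ an independent exponential clock of rate $T^f(u,x)$. Rank the products by their clocks, and move to the displayed product whose clock rings first. This gives Eq. (1). The definition also covers the rank-based topologies and the position topology in the experiments of Ieong et al., provided ties are broken in a fixed order.

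**The Learning Problem** An example, or *click*, is a pair $(C,j)$. The context $C$ is drawn from an unknown distribution $D$, and the slot $j$ is drawn from $p^*_C$. The learner knows $N$, $r$ and $\lambda$. It does not know $k$, $w$ or the topologies.

**Problem 2.2.** *Given iid clicks, output a predictor $q$, which maps each context $C$ to a distribution $q_C$ over slots, such that with probability at least $1-\delta$,*

$$\mathrm{err}_D(q)\equiv\mathbf E_{C\sim D}\big[\tfrac12\|q_C-p^*_C\|_1\big]\le\epsilon .$$

Here $\epsilon,\delta\in(0,1)$, and running time includes the time to evaluate $q$ on a context. A solution also predicts flips. If $q_C$ misorders two products whose click probabilities differ by at least $\Gamma$, then $\|q_C-p^*_C\|_1\ge\Gamma$. By Markov's inequality, such contexts have probability at most $2\epsilon/\Gamma$.

## 3. Sample Complexity

Our main result is the following.

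**Theorem 3.1.** *Fix $r\ge3$ and let $r\le\ell\le N$. There is an algorithm that solves Problem 2.2 for every $D$ and every comparison-based rule, and hence for every RSM. It uses*

$$N^2\Big(\frac N\ell\Big)^{(r-3)/2}(\log N)^{4r-3}\cdot\mathrm{poly}\big(\tfrac1\lambda,\tfrac1\epsilon,\log\tfrac1\delta\big)$$

*clicks and runs in time $N^{O(\ell)}\,\mathrm{poly}(\frac1\lambda,\frac1\epsilon,\log\frac1\delta)$.*

Taking $\ell=r$ gives polynomial time and $\tilde O(N^{(r+1)/2})$ clicks. Taking $\ell=N$ gives $\tilde O(N^2)$ clicks.

The proof measures a class $\mathcal K$ of rules by the Rademacher complexity of one step:

$$\mathrm{Rad}_m(\mathcal K)=\sup_{(C_t,j_t,q_t)_{t\le m}}\ \frac1m\,\mathbf E_\sigma\sup_{R\in\mathcal K}\sum_{t=1}^m\sigma_t\,(q_tR_{C_t})(j_t).$$

The outer supremum is over contexts $C_t$, slots $j_t$ and distributions $q_t$ over slots. The $\sigma_t$ are independent uniform signs. Stationary distributions do not appear in this quantity, yet it controls the cost of learning them.

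**Lemma 3.2** (Main Lemma). *Let $\mathcal K$ be a compact convex set of rules containing $R^*$. Let $L=\lceil\lambda^{-1}\log(2\epsilon^{-2}\log r)\rceil$, and suppose that*

$$\mathrm{Rad}_m(\mathcal K)\le\frac{\lambda^2\epsilon^2}{4r},\qquad m\ge\frac{8\log^2(r/\lambda)\log(L/\delta)}{\lambda^2\epsilon^4}.$$

*Then the algorithm of Figure 1 solves Problem 2.2 using $Lm$ clicks and $L$ concave maximizations over $\mathcal K$.*

*If the clicks are instead drawn from distributions $\tilde p_C$ with $\mathbf E_C[\frac12\|\tilde p_C-p^*_C\|_1]\le\alpha$, the same holds with error $\epsilon+\sqrt{\alpha\log(r/\lambda)/\lambda}$.*

**Lemma 3.3.** *For $r\le\ell\le N$ there is a compact convex set $\mathcal K_\ell$ of rules that contains every comparison-based rule and satisfies*

$$\mathrm{Rad}_m(\mathcal K_\ell)\lesssim\Big(\frac{N^2(N/\ell)^{(r-3)/2}(\log N)^{4r-3}}{m}\Big)^{1/4}.$$

*Each maximization of Figure 1 over $\mathcal K_\ell$ takes time $N^{O(\ell)}\mathrm{poly}(m,\frac1\lambda,\frac1\epsilon)$.*

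*Proof of Theorem 3.1.* Apply Lemma 3.2 to $\mathcal K_\ell$. By Lemma 3.3, both conditions on $m$ hold when

$$m=c\,(\lambda\epsilon)^{-8}N^2(N/\ell)^{(r-3)/2}(\log N)^{4r-3}+8\lambda^{-2}\epsilon^{-4}\log^2(r/\lambda)\log(L/\delta),$$

rounded up, for a large enough constant $c$. □

Lemma 3.2 is proved in Section 4. The rest of this section proves Lemma 3.3, using the sum-of-squares relaxation of the moments of a random sign vector. We write $\oplus$ for symmetric difference.

**Definition 3.4** (Pseudo-moments). *Let $V$ be a finite set. The set $\mathcal M_\ell$ consists of the real vectors $\mu$, indexed by subsets of $V$ of size at most $4\ell$, such that $\mu(\emptyset)=1$ and the matrix $(\mu(S\oplus S'))_{|S|,|S'|\le2\ell}$ is positive semidefinite.*

For $\mu\in\mathcal M_\ell$ there are unit vectors $v_S$, for $|S|\le2\ell$, with $\langle v_S,v_{S'}\rangle=\mu(S\oplus S')$. For any random $y\in\{\pm1\}^V$, the true moments $\mu(S)=\mathbf E\prod_{z\in S}y_z$ lie in $\mathcal M_\ell$.

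We take $V=[r]\times[N]$ and set

$$e(C,i)=\{(l,x_l):l\ne i\},\qquad B=r!\,\lceil\log_2N\rceil^{r-1}.$$

Define $\mathcal K_\ell$ to be the set of rules $R$ for which there are vectors $\mu_{u,i,j}\in\mathcal M_\ell$, indexed by $u\in[N]$ and $i,j\in[r]$, such that

$$R_C(i,j)=B\,\mu_{x_i,i,j}\big(e(C,i)\big)\quad\text{for all }C,i,j. \tag{2}$$

Each product thus has its own tensors, and these have order $r-1$. This is the source of the exponent $1+(r-1)/2$.

**Claim 3.5.** *Every comparison-based rule lies in $\mathcal K_\ell$.*

*Proof.* Fix a ranking and write each product's rank with $\lceil\log_2N\rceil$ bits. Then $x\succ x'$ exactly when there is a position, necessarily unique, where $x$ has bit 1, $x'$ has bit 0, and their preceding bits agree.

Choose a position uniformly, and assign an independent uniform sign to each string of preceding bits. Let $a(x)$ be the sign of $x$'s string if its bit at this position is 1, and zero otherwise. Define $a'(x)$ in the same way for bit 0. Then

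$$\mathbf 1[x\succ x']=\lceil\log_2N\rceil\;\mathbf E[a(x)a'(x')].$$

The indicator that $C$ has a given ordering is a product of $r-1$ comparisons. Apply the identity independently to each, and sum over the $r!$ orderings. For fixed $u,i,j$ and all contexts with $x_i=u$, we obtain

$$R_C(i,j)=B\;\mathbf E\prod_{l\ne i}a_l(x_l)$$

for some random functions $a_l:[N]\to[-1,1]$. Here the value of $\varphi$ and the factors involving $u$ have been absorbed into one of the $a_l$.

Given these functions, draw independent signs $y_{(l,x)}$ with means $a_l(x)$ for $l\neq i$, and set $y_{(i,x)}=1$. The moments of $y$ form the required vector $\mu_{u,i,j}$. □

The next claim is the semirandom XOR refutation bound of Guruswami, Kothari and Manohar (2022) and Hsieh, Kothari and Mohanty (2023), restated for pseudo-moments. We prove the form we need by their methods, with the left–right splitting of Alrabiah et al. (2023).

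**Claim 3.6.** *Let $|V|=n$ and $2\le d\le\ell\le n/3$. Put $M=\ell(n/\ell)^{d/2}\log n$. For any $d$-element sets $e_1,\dots,e_m\subseteq V$, not necessarily distinct,*

$$\mathbf E_\sigma\sup_{\mu\in\mathcal M_\ell}\sum_t\sigma_t\,\mu(e_t)\le c_d\,m^{3/4}M^{1/4}.$$

*Proof.* Constants in this proof depend only on $d$. Since $|\mu(e_t)|\le1$, we may assume $m>M$. Put

$$\rho=n/\ell,\qquad\Delta=\sqrt{m/M},\qquad g_i=\big\lceil\Delta\max(1,\rho^{d/2-i})\big\rceil .$$

*Step 1: grouping.* For $i=d,d-1,\dots,1$ in turn, do the following. While some $i$-element set $U$ is contained in $e_t$ for at least $g_i$ ungrouped indices $t$, form a *level-$i$ group* from exactly $g_i$ of them. Call $U$ its *center*.

At most $ng_1\le2\Delta M\le2m^{3/4}M^{1/4}$ indices remain ungrouped, so it suffices to bound each level separately. Fix a level $i$ and put $h=d-i$. For $t$ in a group with center $U$, put $f_t=e_t\setminus U$. Because higher levels were exhausted first,

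$$\text{for }0\le j\le h,\text{ each }(i+j)\text{-set lies in at most }g_{i+j}\text{ members of any one level-}i\text{ group.} \tag{3}$$

*Step 2: Cauchy–Schwarz.* We have $\mu(e_t)=\langle v_U,v_{f_t}\rangle$, and the level has at most $m/g_i$ groups. Its contribution is therefore at most

$$\sum_{\text{groups }G}\Big\|\sum_{t\in G}\sigma_tv_{f_t}\Big\|\le\sqrt{\frac m{g_i}(m+Y)},\qquad Y=\sum_{(t,t')}\sigma_t\sigma_{t'}\,\mu(f_t\oplus f_{t'}).$$

The last sum is over ordered pairs of distinct indices in a common group. We will show that

$$\mathbf E\sup_\mu Y\lesssim\sqrt{m\,g_i\,\Delta\,\rho^h\,\ell\log n}. \tag{4}$$

We have $g_i\ge\Delta$ and $\Delta\rho^h/g_i\le\rho^{d/2}$. So Eq. (4) gives $\frac m{g_i}(m+\mathbf E\sup Y)\lesssim m^{3/2}M^{1/2}$, and the claim follows by Jensen's inequality.

If $h=0$, then $Y$ does not depend on $\mu$ and has mean zero. Assume $h\ge1$. Label each index *left* or *right* by a fair coin. Let $\Pi$ be the set of pairs in $Y$ with $t$ left and $t'$ right, and let $Y'$ be the sum restricted to $\Pi$. Then $Y$ is four times the average of $Y'$ over labelings. It therefore suffices to prove Eq. (4) for $Y'$, with the labeling and the signs of the right indices fixed. We may assume $1\le|\Pi|\le mg_i$.

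*Step 3: a matrix for $Y'$.* Let $a=\lceil h/2\rceil$ and $b=\lfloor h/2\rfloor$. The rows of the matrix are the pairs $(S,S')$ of $\ell$-subsets of $V$, so there are $n_1=\binom n\ell^2$ rows. The columns are the pairs of subsets of sizes $\ell-a+b$ and $\ell+a-b$. By log-concavity of binomial coefficients, there are at most $n_1$ columns. To a row or column $(S,S')$ we attach the vector $v_{S\oplus S'}$.

A *link* of $(t,t')\in\Pi$ joins a row $(S,S')$ with $|S\cap f_t|=a$ and $|S'\cap f_{t'}|=b$ to the column $(S\oplus f_t,\,S'\oplus f_{t'})$. The vectors at its two ends have inner product $\mu(f_t\oplus f_{t'})$. The links of one pair form a matching.

A uniform $\ell$-set meets a given $h$-set in exactly $j$ elements with probability $\gtrsim\rho^{-j}$, because $d\le\ell\le n/3$. So every pair has the same number $\Lambda\gtrsim n_1\rho^{-h}$ of links.

*Step 4: deleting crowded links.* For a link of $(t,t')$ at row $(S,S')$, put $Z=S'\setminus f_{t'}$. Its *crowding* is the number of $t''$ in the group with $|f_{t''}\cap(Z\cup f_{t'})|\ge b$. This counts every $t''$ for which $(t,t'')$ has a link at the same row or at the same column.

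For a uniformly random link of $(t,t')$, the set $Z$ is a uniform $(\ell-b)$-subset of $V\setminus f_{t'}$. An index $t''$ with $\min(b,|f_{t''}\cap f_{t'}|)=j$ is counted with probability $\lesssim\rho^{j-b}$. By Eq. (3), there are at most $2^hg_{i+j}$ such indices. The expected crowding is therefore

$$\lesssim\sum_{j=0}^bg_{i+j}\,\rho^{j-b}\lesssim\Delta\sum_{j=0}^b\max\big(\rho^{j-b},\rho^{d/2-i-b}\big)\lesssim\Delta .$$

The last step uses $b\ge(d-i-1)/2\ge d/2-i$. By Markov's inequality, we can keep exactly $\Lambda'=\lceil\Lambda/2\rceil$ links of each pair, all with crowding at most some $\Delta'\lesssim\Delta$. For each $t$, every row and every column then meets at most $\Delta'$ kept links with left index $t$.

*Step 5: the spectral bound.* Let $X_t$ be the sum, over $t'$, of $\sigma_{t'}$ times the 0/1 matrix of the kept links of $(t,t')$. Let $W=\Lambda'|\Pi|$ be the total number of kept links. Let $G_1$ be the diagonal matrix whose entry at a row is the number of kept links there plus $W/n_1$. Define $G_2$ in the same way for columns. Both have trace at most $2W$.

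Put $\tilde X_t=G_1^{-1/2}X_tG_2^{-1/2}$. Summing the entries of $\sum_t\sigma_tX_t$ against the inner products of the attached unit vectors gives exactly $\Lambda'Y'$. Hence, for every $\mu$,

$$\Lambda'Y'\le\sqrt{\mathrm{tr}\,G_1\,\mathrm{tr}\,G_2}\;\Big\|\sum_t\sigma_t\tilde X_t\Big\|,\qquad\text{so}\qquad Y'\le2|\Pi|\,\Big\|\sum_t\sigma_t\tilde X_t\Big\| .$$

By Cauchy–Schwarz in each column, $X_tX_t^{\mathsf T}\preceq\Delta'D_t$, where the diagonal matrix $D_t$ counts the kept links of $t$ at each row. We also have $\sum_tD_t\preceq G_1$ and $G_2^{-1}\preceq(n_1/W)I$. Thus

$$\Big\|\sum_t\tilde X_t\tilde X_t^{\mathsf T}\Big\|\le\nu:=\frac{\Delta'n_1}W\lesssim\frac{\Delta\rho^h}{|\Pi|}.$$

The same argument gives $\|\sum_t\tilde X_t^{\mathsf T}\tilde X_t\|\le\nu$. The matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states that fixed $n_1\times n_2$ matrices with these two bounds satisfy $\mathbf E\|\sum_t\sigma_t\tilde X_t\|\le\sqrt{2\nu\log(n_1+n_2)}$. Since $n_2\le n_1\le n^{2\ell}$, we get $\mathbf E\sup Y'\lesssim\sqrt{|\Pi|\,\Delta\rho^h\ell\log n}$. This proves Eq. (4). □

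*Proof of Lemma 3.3.* The set $\mathcal K_\ell$ is compact and convex, and Claim 3.5 gives the containment.

To bound $\mathrm{Rad}_m$, substitute Eq. (2) and drop the requirement that the matrices be stochastic. The supremum then splits into $r^2N$ suprema, one for each triple $(u,i,j)$. Such a triple involves the $m_{uij}$ indices $t$ for which $C_t$ has $u$ in slot $i$ and $j_t=j$. Note that $\sum m_{uij}=rm$.

The contraction principle for Rademacher averages removes the coefficients $q_t(i)\in[0,1]$. We then apply Claim 3.6 with $d=r-1$ and $n=rN$, followed by Hölder's inequality:

$$\mathrm{Rad}_m(\mathcal K_\ell)\lesssim\frac Bm\sum_{u,i,j}m_{uij}^{3/4}M^{1/4}\lesssim B\Big(\frac{NM}m\Big)^{1/4}.$$

Since $NM\lesssim N^2(N/\ell)^{(r-3)/2}\log N$, this is the stated bound.

For the running time, we optimize over the vectors $\mu_{u,i,j}$. There are $N^{O(\ell)}$ variables in $[-1,1]$, semidefinite constraints of size $N^{O(\ell)}$, and $O(N^r)$ linear constraints that make each $R_C$ stochastic. The point with $\mu_{u,i,j}(S)=1/(rB)$ for all $S\neq\emptyset$ is feasible. At this point every entry of every $R_C$ is $1/r$, and every moment matrix is $\succeq I/2$. So, within the affine space defined by the equalities, the feasible set contains a known ball of radius $N^{-O(\ell)}$. The objective in Figure 1 is concave and has Lipschitz constant $O(B/\lambda)$ on the feasible set. The ellipsoid method therefore runs in the stated time. □

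## 4. The Learning Algorithm

The likelihood of the clicks is not concave in the rule, because it passes through the stationary distribution. Our algorithm maintains a predictor $q$ and asks which single step, taken from $q$, best explains the clicks. This problem is concave. The algorithm then applies that step to $q$ and repeats.

> 1. Let $q^0_C$ be uniform for every $C$.
> 2. For $s=1,\dots,L$:
>    - Draw $m$ fresh clicks $(C_t,j_t)$.
>    - Find $R^s\in\mathcal K$ that maximizes, up to an additive $\lambda\epsilon^2/2$,
> $$\frac1m\sum_{t=1}^m\log\big[(q^{s-1}_{C_t}P^R_{C_t})(j_t)\big].$$
>    - Define $q^s_C=q^{s-1}_CP^{R^s}_C$ for every $C$.
> 3. Output $q^L$, represented by $R^1,\dots,R^L$.

*Figure 1.* Learning one step at a time.

Every probability under a logarithm is at least $\lambda/r$. Polynomially many bits of precision therefore suffice, and we ignore rounding.

The fitted rules need not resemble $R^*$. They only have to compete with it. The true rule always makes progress in KL divergence, which is the quantity that the objective measures.

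**Claim 4.1.** *For every context $C$ and every positive distribution $q$,*

$$\mathrm{KL}\big(p^*_C\,\big\|\,qP^{R^*}_C\big)\le(1-\lambda)\,\mathrm{KL}(p^*_C\,\|\,q).$$

*Proof.* Drop the subscript $C$, and let $\mathsf u$ be uniform. By stationarity, the left side equals

$$\mathrm{KL}\big((1-\lambda)p^*R^*+\lambda\mathsf u\ \big\|\ (1-\lambda)qR^*+\lambda\mathsf u\big).$$

By joint convexity, this is at most $(1-\lambda)\,\mathrm{KL}(p^*R^*\|qR^*)$. The data processing inequality completes the proof. □

*Proof of Lemma 3.2.* We prove the statement with $\tilde p$, since $\alpha=0$ gives the first part. Put $A=\log(r/\lambda)$ and $\Phi_s=\mathbf E_C\,\mathrm{KL}(p^*_C\|q^s_C)$. Condition on the rounds before $s$, and define

$$g_R(C,j)=\log\frac{(q^{s-1}_CP^R_C)(j)}{(q^{s-1}_CP^{R^*}_C)(j)}\in[-A,A].$$

Since $R^*\in\mathcal K$, the sample mean of $g_{R^s}$ is at least $-\lambda\epsilon^2/2$.

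Consider the supremum over $R\in\mathcal K$ of the sample mean of $g_R$ minus its true mean. The denominator of $g_R$ does not depend on $R$, so it does not affect the expectation of this supremum. The map $z\mapsto\log(\lambda/r+(1-\lambda)z)$ is $(r/\lambda)$-Lipschitz for $z\ge0$. By symmetrization and contraction, the expectation is at most

$$(2r/\lambda)\,\mathrm{Rad}_m(\mathcal K)\le\lambda\epsilon^2/2 .$$

Changing one click changes the supremum by at most $2A/m$. By McDiarmid's inequality, with probability at least $1-\delta/L$ it exceeds its expectation by at most $A\sqrt{2\log(L/\delta)/m}\le\lambda\epsilon^2/2$.

Finally, replacing $\tilde p$ by $p^*$ changes the mean of any $g_R$ by at most $2A\alpha$. Altogether,

$$\mathbf E_C\,\mathrm{KL}\big(p^*_C\,\|\,q^{s-1}_CP^{R^*}_C\big)-\Phi_s=\mathbf E_{C,\ j\sim p^*_C}\big[g_{R^s}(C,j)\big]\ge-\tfrac32\lambda\epsilon^2-2A\alpha .$$

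By Claim 4.1,

$$\Phi_s\le(1-\lambda)\Phi_{s-1}+\tfrac32\lambda\epsilon^2+2A\alpha .$$

With probability at least $1-\delta$ this holds in all $L$ rounds. Since $\Phi_0\le\log r$, the choice of $L$ gives $\Phi_L\le2\epsilon^2+2A\alpha/\lambda$. The inequalities of Pinsker and Jensen then give

$$\mathrm{err}_D(q^L)\le\sqrt{\Phi_L/2}\le\epsilon+\sqrt{A\alpha/\lambda}.\qquad\square$$

**Encoding known attributes** A search engine usually knows how the products are ordered by price or size. What it lacks is the right encoding of that order as a Markov chain. If the encoding is monotone, Lemma 3.2 gives a much smaller bound.

**Corollary 4.2.** *Suppose the learner is given one order on the products for each of the $k$ features, and a number $K$. Suppose each row $T^f(u,\cdot)$ is nondecreasing in order $f$ and has entries in $[1,K]$, but is otherwise arbitrary. Then for fixed $r$, Problem 2.2 can be solved from*

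$$K^2N\log(kN)\cdot\mathrm{poly}\big(\tfrac1\lambda,\tfrac1\epsilon,\log\tfrac1\delta\big)$$

*clicks, in time polynomial in this number and in $k$.*

*Proof.* A *box* is a function $C\mapsto\prod_l\mathbf 1[x_l\in I_l]$, where $I_1,\dots,I_r$ are intervals, possibly empty, in one of the $k$ orders. There are at most $kN^{2r}$ boxes. For a row $\tau=T^f(u,\cdot)$,

$$\frac{\tau(x_j)}{\sum_l\tau(x_l)}=\frac Kr\int_0^\infty re^{-rz}\cdot\frac{\tau(x_j)}K\prod_le^{-z(\tau(x_l)-1)}\,dz .$$

The functions $\tau/K$ and $e^{-z(\tau-1)}$ are monotone with values in $[0,1]$, so each is an average of indicators of intervals. Hence, for fixed $u,i,j$, the entry $R^*_C(i,j)$ on contexts with $x_i=u$ is $K/r$ times a convex combination of boxes.

Let $\mathcal K$ consist of all rules with this property. It is a linear image of an explicit polytope of polynomial size. Split the supremum over triples $(u,i,j)$ as before. Massart's finite class lemma and Cauchy–Schwarz give

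$$\mathrm{Rad}_m(\mathcal K)\le\frac K{rm}\sum_{u,i,j}\sqrt{2m_{uij}\log(kN^{2r})}\lesssim K\sqrt{\frac{N\log(kN)}m}.$$

Now apply Lemma 3.2. □

## 5. Lower Bounds for Flip Prediction

**Overview** We construct models in which the preference between two displayed products is a parity of hidden bits from across the page. Each of $N/r$ special products carries its own parity problem. The clicks depend on the hidden bits only through these parities.

A *noisy $d$-XOR sample* for a secret $y\in\{\pm1\}^n$ is a uniform $d$-subset $e$ of the variables, together with the label $\prod_{z\in e}y_z$, flipped with probability $1/4$. A *null sample* has a uniform label instead.

**Hypothesis 5.1** (Noisy XOR, for fixed $d\ge3$ and $\gamma\in[0,1)$). *For every $\beta>0$, every randomized algorithm running in time $n^{O(n^\gamma)}$ has advantage $o(1)$ in distinguishing $n^{1+(1-\gamma)(d/2-1)-\beta}$ independent noisy $d$-XOR samples, for a uniform secret, from as many null samples.*

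For $\gamma=0$ this is the usual conjecture that polynomial time requires about $n^{d/2}$ samples. It descends from Feige (2002) and Alekhnovich (2003). Evidence for it includes the statistical query bounds of Feldman, Perkins and Vempala (2015) and, for general $\gamma$, the sum-of-squares bounds of Kothari et al. (2017).

A *flip predictor* receives $m$ clicks and a fresh context from $D$. It guesses which of two designated slots has the higher click probability. Its accuracy is averaged over the model, the clicks and the context.

**Theorem 5.2.** *Fix $r\ge3$ and $\lambda\in(0,1)$. There is a constant $\Gamma>0$ such that, for every multiple $N$ of $r$, there are a distribution $D$ and a random RSM with $2^{r-1}$ features with the following properties.*

1. *In every context in the support of $D$, the click probabilities of the two designated slots differ by $\Gamma$.*
2. *Every flip predictor has accuracy at most $\frac12+\frac{r^2m}{2N^2}$.*
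3. *Let $r\ge4$, and assume Hypothesis 5.1 for $d=r-1$ and a given $\gamma$. For every $\beta>0$, every flip predictor that runs in time $N^{O(N^\gamma)}$ and uses $m\le N^{2+(1-\gamma)(r-3)/2-\beta}$ clicks has accuracy at most $\frac12+o(1)$.*

*For $r=5$ and $\lambda=0.15$, one can take $\Gamma\ge0.025$.*

A solution to Problem 2.2 with $\epsilon=\Gamma/8$ and $\delta=1/8$ gives accuracy at least $5/8$. So part 2 matches Theorem 3.1 at $\ell=N$, and part 3 matches its exponent at $\ell=\max(r,\lceil N^\gamma\rceil)$.

**Construction** Let $d=r-1$ and $n=N/r$. Split the products into pools $I_0,\dots,I_d$ of size $n$, and call the members of $I_0$ *hubs*. In this section slots are numbered from 0. The distribution $D$ is uniform over contexts $(u,x_1,\dots,x_d)\in I_0\times\dots\times I_d$, and the designated slots are 1 and 2.

Draw an independent uniform sign $s(u,x)$ for each hub $u$ and each non-hub $x$. Define

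$$\chi(C)=\prod_{j=1}^ds(u,x_j).$$

There is one feature for each $\theta\in\{\pm1\}^d$, and all features have equal weight. Let $H$ be a large constant, and put $a(+1)=1$ and $a(-1)=H^2$. Let $j(\theta)=1$ if $\prod_l\theta_l=1$, and $j(\theta)=2$ otherwise. For a hub $u$ and $x\in I_j$ with $j\ge1$, set

$$T^\theta(u,x)=a\big(\theta_js(u,x)\big)+H\cdot\mathbf 1[j=j(\theta)],\qquad T^\theta(x,u)=H.$$

All other entries are 1. Let $\mathbf d$ be the vector that is $+1$ in slot 1, $-1$ in slot 2, and zero elsewhere.

**Claim 5.3.** *For $H$ large enough, there are $\Gamma>0$ and a distribution $p^0$, depending only on $r,\lambda,H$, such that $p^0(1)=p^0(2)\ge\Gamma$ and*

$$p^*_C=p^0+\tfrac\Gamma2\,\chi(C)\,\mathbf d\qquad\text{for every }C\text{ in the support of }D.$$

*Proof.* Fix $C$ and substitute $z_j=\theta_js(u,x_j)$. For uniform $\theta$, the vector $z$ is uniform, and $\prod_l\theta_l=\chi(C)\prod_lz_l$. The restricted row of the hub has sum

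$$Q(z)=1+H+\sum_ja(z_j),$$

which is symmetric in the $z_j$. The hub moves to slot $j\ge1$ with probability

$$\mathbf E_z\Big[\frac{a(z_j)}{Q(z)}\Big]+\mathbf E_z\Big[\frac{H\cdot\mathbf 1[j=j(\theta)]}{Q(z)}\Big].$$

For $j=1$ and $j=2$, the indicator equals $\frac12(1+\chi(C)\prod_lz_l)$ and $\frac12(1-\chi(C)\prod_lz_l)$, respectively. So the hub's row of $R^*_C$ is a fixed distribution, equal in slots 1 and 2, plus $\frac\kappa2\chi(C)\mathbf d$, where

$$\kappa=\mathbf E_z\Big[\frac{H\prod_lz_l}{Q(z)}\Big].$$

Every other row puts $H/(H+d)$ on the hub and $1/(H+d)$ on each remaining slot. The stationary mass $\pi$ of the hub therefore solves

$$\pi=\frac\lambda r+(1-\lambda)\Big(\pi\,\mathbf E_z\big[1/Q(z)\big]+(1-\pi)\frac H{H+d}\Big),$$

and does not depend on $C$ or $s$. The stationarity equations of the other slots give the stated form, with

$$\Gamma=(1-\lambda)\pi\kappa,\qquad p^0(1)=p^0(2)\ge(1-\lambda)\pi\,\mathbf E_z\big[a(z_1)/Q(z)\big].$$

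Now let $H\to\infty$. The ratio $H/Q(z)$ tends to 1 when all $z_j=+1$, and to 0 otherwise. Hence $\kappa\to2^{-d}$. By symmetry, $\mathbf E_z[a(z_1)/Q(z)]\to(1-2^{-d})/d$, which exceeds $2^{-d}$ because $d\ge2$. So $p^0(1)\ge\Gamma>0$ for large $H$. □

*Proof of Theorem 5.2.* Claim 5.3 gives part 1, and shows that a flip predictor must guess $\chi(C)$. As $H\to\infty$, we have $\pi\to(1-\lambda+\lambda/r)/(2-\lambda)$. For $r=5$ and $\lambda=0.15$, this gives $\Gamma\to0.0252\ldots$

For part 2, the pair $(u,x_1)$ of the fresh context occurs in some training context with probability at most $m/n^2$. If it does not occur, then $s(u,x_1)$ is independent of the predictor's input and of the other signs. The guess is then correct with probability $\frac12$.

For part 3, assume without loss of generality that $\beta<1$. We turn a flip predictor into a distinguisher for samples on $dn$ variables, which we identify with the non-hubs. The distinguisher takes

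$$m'=(dn)^{1+(1-\gamma)(d/2-1)-\beta/2}$$

samples. It keeps those with one variable in each pool, so each sample is kept with probability at least $d!/d^d$. It picks a uniform hub $u^*$ and draws the signs of all other hubs itself.

To produce a click, it draws a uniform hub $u$.

- If $u\ne u^*$, it draws the rest of the context uniformly and samples the slot from the distribution in Claim 5.3.
- If $u=u^*$, it takes the next kept sample, with variables $x_1,\dots,x_d$ and label $b$. It uses the context $(u^*,x_1,\dots,x_d)$ and samples the slot from $p^0+b\,\Gamma\,\mathbf d$. This is a distribution because $p^0(1)=p^0(2)\ge\Gamma$.

After $m$ clicks, it forms the fresh context from $u^*$ and one more kept sample. It runs the predictor up to its time bound, and accepts if the guess equals that sample's label.

The expected number of kept samples used is $m/n+1=o(m')$, since $d/2-1=(r-3)/2$. So the supply runs out with probability $o(1)$, and we may analyze an unlimited supply.

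With null samples, the last label is independent of the guess, so the distinguisher accepts with probability $\frac12$.

With noisy XOR samples, regard the secret as $s(u^*,\cdot)$. Given the secret and the context, $\mathbf E[b]=\chi(C)/2$. Each simulated click therefore has exactly the distribution in Claim 5.3. The joint law of the signs and the training clicks does not depend on $u^*$, so the fresh context is an independent draw from $D$. If the predictor has accuracy $\frac12+\eta$, the distinguisher accepts with probability $\frac12+\frac\eta2$. Hypothesis 5.1 now gives $\eta\le o(1)$. □

Restricting the model to one feature does not give a bound that is uniform in the page size.

**Corollary 5.4.** *Let $d\ge3$ and $r=d+2^d$, and assume Hypothesis 5.1 for $d$ and $\gamma=0$. Fix $\lambda$ and sufficiently small constants $\epsilon,\delta$. Then for every $\beta>0$, no polynomial-time algorithm solves Problem 2.2 from $N^{1+d/2-\beta}$ clicks, even when $k=1$.*

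*Proof.* Replace each hub $u$ by $2^d$ products $(u,\theta)$ that are always shown together. In the single topology, row $(u,\theta)$ agrees with $T^\theta(u,\cdot)$ on non-hubs. The rows of non-hubs are as before. In every row, the former weight on a hub is split equally among its copies.

The copies of a hub have identical columns, so they have equal stationary mass. Merging them therefore gives the stationary distribution of Claim 5.3. A click on a hub is simulated by choosing a uniform copy, and the reduction above applies unchanged. □

**Discussion** The exponents of $N$ match, but the results have limits. The upper bound depends heavily on $r$, and we have not optimized its dependence on $\lambda$ and $\epsilon$. The output is a sequence of rules and need not be an RSM. The matching lower bound uses $2^{r-1}$ features, and it is conditional for every exponent above 2. It also relies on the noise in individual clicks, so it does not apply to a learner that is given exact stationary probabilities.

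## 6. Related Work

**Choice as a Stationary Distribution:** Ieong et al. (2012) prove uniform convergence over the weights of known topologies, and propose exhaustive search and an iterative method. Ragain and Ugander (2016) fit unknown pairwise transition rates by numerically maximizing a nonconcave likelihood. Valkanova (2024) studies Markov choice from the viewpoint of decision theory. Backstrom and Leskovec (2011) fit parameterized random walks by gradient methods, and Kumar et al. (2015) infer a chain on a known graph from one stationary distribution. We know of no earlier tight bounds on the number of clicks needed to learn RSM efficiently with unknown topologies.

**Other Models of Context:** Seshadri, Peysakhovich and Ugander (2019) obtain sample bounds for a model of pairwise context effects whose likelihood is log-concave. Definition 2.1 applies the comparison-based choice functions of Kleinberg, Mullainathan and Ugander (2017) to each step of a walk.

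**One-Step Likelihoods:** The closest objective to that of Figure 1 is the propagator likelihood of Dettmer and Berg (2017). They propagate the empirical distribution of a single chain, which is unavailable when each context is seen once. Updating a current predictor is also the idea of nested pseudo-likelihood (Aguirregabiria & Mira, 2002). Our error recursion resembles that of fitted value iteration (Munos & Szepesvári, 2008), and Claim 4.1 is a standard strong data processing inequality.

**Refutation and Learning:** Barak and Moitra (2016) connected XOR refutation to Rademacher complexity in tensor completion. The tradeoff between time and constraints for random XOR is due to Raghavendra, Rao and Schramm (2017). The matrices in Claim 3.6 originate with Wein, El Alaoui and Moore (2019), and the ideas in its proof belong to the works cited there. Hazan, Kale and Shalev-Shwartz (2012) use a logarithmic decomposition of comparison matrices, as we do in Claim 3.5. Daniely, Linial and Shalev-Shwartz (2013) derived a tradeoff between data and computation from the hardness of random constraint satisfaction.

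## 7. Future Work

We have determined the exponent for models with many features, under the noisy XOR hypothesis. With one feature, our bounds place the polynomial-time exponent between about $\frac12\log_2r$ and $\frac{r+1}2$. Its dependence on $k$ is open.

Our learner reads a passive log, whereas a search engine can also choose which pages to show. It would be useful to know for which distributions such experiments reduce the cost of efficient learning to $\tilde O(N^2)$ clicks.

Finally, Lemma 3.2 applies to any convex class of rules over which one can optimize. Corollary 4.2 shows that for five-product pages, knowing the order of each attribute and bounding its monotone encoding lowers the exponent from 3 to 1. Other behavioral assumptions, such as loss aversion relative to the current product, may give similar savings.

## References

Aguirregabiria, V. and Mira, P. Swapping the nested fixed point algorithm. *Econometrica*, 2002.

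Alekhnovich, M. More on average case vs approximation complexity. *FOCS*, 2003.

Alrabiah, O., Guruswami, V., Kothari, P. and Manohar, P. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. *STOC*, 2023.

Backstrom, L. and Leskovec, J. Supervised random walks. *WSDM*, 2011.

Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

Daniely, A., Linial, N. and Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

Dettmer, S. and Berg, J. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114, 2017.

Feige, U. Relations between average case complexity and approximation complexity. *STOC*, 2002.

Feldman, V., Perkins, W. and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

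Guruswami, V., Kothari, P. and Manohar, P. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.

Hazan, E., Kale, S. and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

Hsieh, J.-T., Kothari, P. and Mohanty, S. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.

Ieong, S., Mishra, N. and Sheffet, O. Predicting preference flips in commerce search. *ICML*, 2012.

Kleinberg, J., Mullainathan, S. and Ugander, J. Comparison-based choices. *EC*, 2017.

Kothari, P., Mori, R., O'Donnell, R. and Witmer, D. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

Kumar, R., Tomkins, A., Vassilvitskii, S. and Vee, E. Inverting a steady-state. *WSDM*, 2015.

Munos, R. and Szepesvári, C. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

Ragain, S. and Ugander, J. Pairwise choice Markov chains. *NIPS*, 2016.

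Raghavendra, P., Rao, S. and Schramm, T. Strongly refuting random CSPs below the spectral threshold. *STOC*, 2017.

Seshadri, A., Peysakhovich, A. and Ugander, J. Discovering context effects from raw choice data. *ICML*, 2019.

Tropp, J. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

Valkanova, K. Markov stochastic choice. arXiv:2410.22001, 2024.

Wein, A., El Alaoui, A. and Moore, C. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
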